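\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\perm}{\mathsf{PERM}}
\newcommand{\temp}{\mathsf{TEMP}}

\begin{document}

\title{One Invariant for Online Matching and\\ Submodular Allocation with Locking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two guarantees of Rajaraman, Vaze and Reddy, obtained in their study of age and quality of information (AQI), are proved from one invariant. The first says that recomputing a maximum-weight matching is $2$-competitive for online bipartite matching with vertex locking. The second says that greedy allocation to bins that lock is $2$-competitive when the valuation is nonnegative, monotone and submodular. The matching proof gives every arriving node a twin and shows that the twins can at most double the algorithm's value. It uses one alternating path, and none of the prices, dual variables or flows of earlier proofs. For the greedy theorem the invariant gives a proof of a few lines, which is a variant of the classical argument. The claimed extension to AQI with many sub-packets per packet, and delay charged at the last one sent, is shown to be false: there, no deterministic algorithm has a constant competitive ratio.
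\end{abstract}

\section{Introduction}
Consider a transmitter that receives packets over time and must decide, slot by slot, what to send. Sending more of a packet improves its quality, waiting makes it stale, and crowding one slot costs energy. Rajaraman, Vaze and Reddy \cite{rvr} call this the age and quality of information (AQI) problem. A plan for a future slot can be revised, but once the slot has passed its contents are \emph{locked}.

Two theorems about locking are proved in \cite{rvr} (all our references are to the arXiv version). One concerns an algorithm that keeps recomputing a maximum-weight matching. The other concerns greedy allocation under a monotone submodular valuation. Each algorithm earns at least half of the offline optimum. We reprove both theorems in full, for the same algorithms and with arbitrary tie-breaking.

The matching theorem is the harder one. Its proof in \cite{rvr} gives each right node a price, namely the weight lost by deleting that node. Prices are shown to be non-decreasing in three cases, one of which requires superposing and decomposing two flows. Each optimal edge is then charged to a price and to the gain from an arrival. The flows can be replaced by Shapley's complementarity theorem \cite{shapley}. This gives the shortest route we know from earlier work, but it keeps the prices, their monotonicity and the charging.

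Ashlagi, Burq, Jaillet and Saberi \cite[Prop.~3.2]{abjs} analyze essentially the same algorithm, implemented as an ascending auction. They use monotone prices, complementary slackness and a conservation identity for the dual variables. Shin et al.\ \cite{shin} use a monotone price for a related algorithm with few reassignments. The greedy rule of Feldman et al.\ \cite{feldman} also achieves the factor $2$ under deadlines \cite{abdjss}. However, it never rematches a displaced node, so its short analysis concerns a different algorithm.

The greedy theorem is proved in \cite{rvr} by a reduction to the result of Fisher, Nemhauser and Wolsey \cite{fnw}; see also \cite{lln}. Short inductive proofs of that result are given in \cite[Lemma~3.2]{bffg} and \cite[Prop.~5]{krt}. They combine the past choices of the algorithm with the future choices of the optimum. The idea of evaluating the union of the two solutions is classical, and we borrow it.

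\subsection{Contributions}
\begin{itemize}
\item We prove the matching theorem without prices. Each arriving node gets a twin that keeps its edges forever. The invariant is that the best matching of nodes and twins together weighs at most twice the algorithm's matching. Locking preserves this trivially. Arrivals preserve it by diminishing returns, a lemma of Shapley \cite{shapley} that we prove with one alternating path. We have not seen this argument elsewhere. (Nodes are also duplicated in \cite{abjs,abdjss}, but there the purpose is to make the algorithm's graph bipartite.)

\item The same invariant proves the greedy theorem directly, with no auxiliary instance and no appeal to \cite{fnw}. This is much shorter than the proof in \cite{rvr}. It is about as long as those in \cite{bffg,krt}, and we claim no real simplification over them. Our gain over all earlier proofs known to us is in the matching theorem.

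\item We settle what the theorems imply for AQI. The matching theorem covers packets with a single sub-packet, and also delay charged per sub-packet. The greedy theorem does not cover general AQI, contrary to \cite{rvr}, and no deterministic algorithm has a constant ratio there.
\end{itemize}

\section{System Model}
There are slots $1,\dots,T$ and finitely many packets. Packet $p$ arrives in slot $A_p$ and consists of $k_p$ sub-packets. If $k\ge1$ of them are sent, the last in slot $d_p$, then $p$ has utility
\begin{equation}\label{eq:utility}
V_p=D_p(k)-C_p(d_p-A_p+1).
\end{equation}
If none is sent, $V_p=0$. Sending $x$ sub-packets in one slot costs energy $g(x)$. The functions $D_p$, $C_p$ and $g$ are non-decreasing, $D_p$ is concave, $C_p$ and $g$ are convex, and $D_p(0)=g(0)=0$. Packet weights are absorbed into $D_p$ and $C_p$.

\begin{problem}[AQI]\label{prob:aqi}
Choose online which sub-packets to send in each slot so as to maximize $V=\sum_pV_p-\sum_tg(x_t)$, where $x_t$ is the number sent in slot $t$.
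\end{problem}

An algorithm is \emph{$2$-competitive} if on every input it earns at least half the value of the offline optimum $\opt$. In the locking problems below, all sets are finite and events occur one at a time. As in \cite{rvr}, $\opt$ knows the input but obeys the locks: it cannot assign an arrival to a place that locked earlier. We write $S+x$ for $S\cup\{x\}$.

\begin{definition}
A set function $f$ is \emph{monotone} if $f(Y)\le f(S)$ whenever $Y\subseteq S$. It is \emph{submodular} if $f(S+x)-f(S)\le f(Y+x)-f(Y)$ whenever $Y\subseteq S$ and $x\notin S$.
\end{definition}

\section{Binary AQI Problem}\label{sec:binary}
The binary problem is the case $k_p=1$ for all $p$. Following \cite{rvr}, we treat it as a matching problem.

\begin{problem}[Matching with Vertex Locking]\label{prob:match}
The right nodes of a bipartite graph are given. Left nodes arrive online and reveal their edges, which have nonnegative weights. Each right node eventually locks. From then on its partner, or its lack of one, is final, and the partner is locked too. Unlocked nodes may be rematched freely. The goal is a final matching of maximum weight.
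\end{problem}

To model binary AQI, take right nodes $b_{t,1},b_{t,2},\dots$ that lock at the end of slot $t$. (Only as many are relevant as there are packets so far.) For $t\ge A_p$, join $p$ to $b_{t,i}$ with weight
\[
D_p(1)-C_p(t-A_p+1)-[g(i)-g(i-1)],
\]
omitting negative edges. A schedule yields a matching of at least its value, by filling the nodes of each slot in order. A matching yields a schedule of at least its weight, since $g$ is convex. Hence guarantees for Problem~\ref{prob:match} carry over.

\begin{algorithm}[H]
\caption{Repeated matching \cite{rvr}}\label{alg:match}
\begin{algorithmic}[1]
\State Start with $\perm=\temp=\emptyset$.
\State When a left node arrives, let $\temp$ be any maximum-weight matching on the unlocked nodes.
\State When a right node locks, move its edge in $\temp$, if any, to $\perm$.
\State After the last lock, output $\perm$.
\end{algorithmic}
\end{algorithm}

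\begin{theorem}\label{thm:match}
On every input of Problem~\ref{prob:match}, the weight $W_\perm$ of the output of Algorithm~\ref{alg:match} and the optimal offline weight $W_\opt$ satisfy
\[
W_\perm\ge W_\opt/2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:match}. The following standard tight example shows what the twins are for.

\begin{example}
Let all weights be $1$. Node $a_1$ arrives, adjacent to $b_1$ and $b_2$, and is matched to $b_2$. Then $b_1$ locks, and $a_2$ arrives, adjacent only to $b_2$. The offline optimum rises to $2$ while the algorithm gains nothing, so one cannot compare their increments. But $a_1$ and its twin could already earn $2$ together when $a_1$ arrived. The twin accounts for the loss in advance, at a moment when the algorithm gains enough to pay for it.
\end{example}

\section{General AQI Problem}
For packets with several sub-packets, \cite{rvr} proposes the following abstraction.

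\begin{problem}[Resource Allocation with Locking]\label{prob:alloc}
A set $B$ of bins is given, and resources $r_1,\dots,r_n$, forming a set $R$, arrive online. At any time after its arrival a resource may be placed in a bin, moved or discarded, except that nothing enters or leaves a bin once it has locked. The goal is to maximize $Z(S)$, where $S\subseteq R\times B$ is the final allocation and $Z:2^{R\times B}\to\mathbb{R}_{\ge0}$ is monotone and submodular.
\end{problem}

Write $\rho(r,b\mid S)=Z(S+(r,b))-Z(S)$.

\begin{algorithm}[H]
\caption{Greedy allocation \cite{rvr}}\label{alg:greedy}
\begin{algorithmic}[1]
\State Start with $G^0=\emptyset$.
\State When $r_i$ arrives, choose any unlocked bin $b$ maximizing $\rho(r_i,b\mid G^{i-1})$ and set $G^i=G^{i-1}+(r_i,b)$. If all bins are locked, set $G^i=G^{i-1}$.
\State Output $G=G^n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
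On every input of Problem~\ref{prob:alloc}, the output $G$ of Algorithm~\ref{alg:greedy} satisfies
\[
Z(G)\ge Z(\opt)/2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:greedy}. There the choices of $\opt$ play the part of the twins.

In \cite{rvr}, Theorem~\ref{thm:greedy} is applied to Problem~\ref{prob:aqi} with sub-packets as resources, slots as bins and $Z=V$. This $Z$ need not be monotone or submodular. Take one packet with $A_p=1$, $D_p(k)=5k$ and $C_p(x)=4x$, and let $g(1)=0$. Placing a sub-packet in slot $2$ of the empty schedule changes $Z$ by $-3$. If another sub-packet is already in slot $3$, the change is $+5$. No other proof, and no other deterministic algorithm, can restore the claim.

\begin{proposition}\label{prop:lower}
Let $g(x)=\max\{x-1,0\}$. For every integer $h\ge2$ and every deterministic online algorithm $\alg$, there is an input of Problem~\ref{prob:aqi} with $T=h^2$ and linear, packet-dependent $D_p$ and $C_p$ on which $V_\opt>0$ and $V_\alg\le(2/h)V_\opt$.
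\end{proposition}

The proof is in Appendix~\ref{app:lower}. It pits one long job against many short ones, as is usual in online interval scheduling \cite{woeginger}.

\section{Special Cases of the AQI Problem}
Theorem~\ref{thm:match} does cover two useful variants.

\subsection{Delay Charged per Sub-packet}
Suppose that each sub-packet of $p$ sent in slot $t$ pays $C_p(t-A_p+1)$, in place of the single charge in \eqref{eq:utility}. Split $p$ into $k_p$ binary packets, the $j$th worth $D_p(j)-D_p(j-1)$. By concavity any $k$ of them are worth at most $D_p(k)$, with equality for the first $k$. The split therefore preserves the optimum and never overstates the value of a schedule. So Algorithm~\ref{alg:match} is $2$-competitive for this variant.

\subsection{Multiple Servers}
Suppose, in the binary problem or the variant above, that there are several servers, each with its own non-decreasing convex energy function vanishing at $0$. Give each server its own right nodes in each slot. The reduction of Section~\ref{sec:binary} applies unchanged, so Algorithm~\ref{alg:match} is $2$-competitive for maximizing utility minus energy.

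\section{Conclusions}
Both locking theorems of \cite{rvr} follow from one observation. With diminishing returns, an arrival and its twin each add at most what the algorithm gains, and locking only removes options that the algorithm is not using. For AQI this gives the factor $2$ when delay is charged per sub-packet. When a whole packet is charged at its last transmission, no constant factor is possible deterministically.

\appendices

\section{Proof of Theorem \ref{thm:match}}\label{app:match}
Call an edge \emph{live} if it is in $\perm$ or joins two unlocked nodes. When a left node $a$ arrives, create a \emph{twin} $a'$, a new left node with a copy of each edge from $a$ to a currently unlocked right node. Twin edges are never deleted. Let $X$ be the set of left nodes that have arrived and $X'$ the set of their twins. In the current graph of live edges and twin edges, let $\mu(S)$ be the maximum weight of a matching whose left nodes lie in $S$.

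\begin{proof}
We show that at all times $\perm\cup\temp$ has weight $\mu(X)$ and
\begin{equation}\label{eq:inv}
\mu(X\cup X')\le2\mu(X).
\end{equation}
Initially all these quantities are $0$.

\emph{A right node locks.} This only deletes live edges outside $\perm\cup\temp$. So that matching remains optimal for $X$, the value $\mu(X)$ is unchanged, and $\mu(X\cup X')$ cannot increase.

\emph{A left node $a$ arrives.} An edge of $\perm$ meets no other live edge, so the recomputed $\perm\cup\temp$ has weight $\mu(X+a)$. At this moment $a$ and $a'$ have identical edges, so
\[
\Delta:=\mu(X+a)-\mu(X)=\mu(X+a')-\mu(X).
\]
Add $a$ and then $a'$ to $X\cup X'$. By Lemma~\ref{lem:sub} below with $Y=X$, each raises $\mu$ by at most $\Delta$. Thus the left side of \eqref{eq:inv} grows by at most $2\Delta$, and the right side by exactly $2\Delta$.

At the end $\temp$ is empty, and the twins have a copy of every edge of $\opt$. Hence
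\[
W_\opt\le\mu(X\cup X')\le2\mu(X)=2W_\perm.\qedhere
\]
\end{proof}

\begin{lemma}[Shapley \cite{shapley}]\label{lem:sub}
In any weighted bipartite graph, let $\mu(S)$ be the maximum weight of a matching whose left nodes lie in $S$. For sets $Y\subseteq S$ of left nodes and a left node $a\notin S$,
\[
\mu(S+a)-\mu(S)\le\mu(Y+a)-\mu(Y).
\]
\end{lemma}

\section{Proof of Lemma \ref{lem:sub}}
\begin{proof}
Let matchings $M$ and $N$ attain $\mu(S+a)$ and $\mu(Y)$. Since $N$ misses $a$, the component of $a$ in $M\triangle N$ is a path, possibly empty, that starts at $a$ and uses edges of $M,N,M,\dots$ in turn. It enters every later left node by an edge of $N$, so these nodes lie in $Y$. Exchange the edges of $M$ and $N$ along this path. The total weight is unchanged, $M$ becomes a matching with left nodes in $S$, and $N$ becomes one with left nodes in $Y+a$. Hence $\mu(S+a)+\mu(Y)\le\mu(S)+\mu(Y+a)$.
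\end{proof}

\section{Proof of Theorem \ref{thm:greedy}}\label{app:greedy}
\begin{proof}
Let $O^i$ be the part of the final allocation $\opt$ that concerns $r_1,\dots,r_i$. We show that
\begin{equation}\label{eq:inv2}
Z(G^i\cup O^i)\le2Z(G^i).
\end{equation}
For $i=0$ this is $Z(\emptyset)\ge0$. Let $\Delta=Z(G^i)-Z(G^{i-1})\ge0$. Step $i$ adds at most two pairs $(r_i,b)$ to the set on the left, each with $b$ unlocked when $r_i$ arrives. By submodularity each raises $Z$ by at most $\rho(r_i,b\mid G^{i-1})$, which is at most $\Delta$ by the greedy rule. So \eqref{eq:inv2} is preserved. Finally, monotonicity gives $Z(\opt)\le Z(G\cup\opt)\le2Z(G)$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
Recall that $T=h^2$, and let $K=T(T+1)+2hT$. We use $g(x)=K\max\{x-1,0\}$; dividing all utilities and costs by $K$ gives the stated form.

A \emph{long} packet arrives in slot $1$, with $T$ sub-packets, $D_p(k)=(T+1)k$ and $C_p(x)=Tx$. A \emph{short} packet has one sub-packet, $D_p(k)=2hk$ and $C_p(x)=hx$. It earns $h$ if sent \emph{on time}, that is, in its arrival slot, and at most $0$ otherwise. The adversary releases one short packet in each slot, and stops as soon as $\alg$ has sent one on time. Since $\alg$ is deterministic, this defines a fixed input. Sending only the long packet shows that $V_\opt\ge T>0$.

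The packet utilities total at most $K$. So if $\alg$ ever sends two sub-packets in one slot, then $V_\alg\le0$ and we are done. Assume it does not. If it sends $k\ge1$ sub-packets of the long packet, the last in slot $d\ge k$, that packet earns $k-T(d-k)$. This is $k$ if the packet occupies exactly slots $1,\dots,k$, and at most $0$ otherwise.

If $\alg$ never sends a short packet on time, then $V_\alg\le T$, whereas sending all short packets on time earns $hT$. Otherwise it does so exactly once, in some slot $\tau$. The long packet then earns less than $\tau$, so $V_\alg\le\tau+h$. Sending only the long packet, or only the $\tau$ short ones, gives
\[
V_\opt\ge\max\{h^2,\tau h\}\ge\frac h2\,(h+\tau)\ge\frac h2\,V_\alg.\qedhere
\]
\end{proof}

\end{document}
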